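# Limits of signal detection in deep tree networks of strongly coupled excitable elements

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask how small a stimulus can be detected at the central node of a tree of diffusively coupled elements whose $N_p$ peripheral nodes receive the stimulus together with independent noise. The reduction to a single effective node, which corresponds to infinite coupling, gives the ideal resolution $N_p^{-1/2}$. We prove that deep trees with fixed links obey a different law. It holds for every dissipative nodal model whose negative slope conductance is bounded by a constant $a$, including FitzHugh–Nagumo kinetics and Hodgkin–Huxley kinetics saturated at extreme voltages. On a regular tree with branching $d$, coupling $\kappa>a/(\sqrt d-1)^2$ and any fixed nonzero noise at the central node, no test on the central voltage resolves less than order $T^{-3/2}N_p^{-\alpha}$ within time $T$ of stimulus onset. Here $\alpha<1/2$ solves $d^\alpha+d^{1-\alpha}=d+1-a/\kappa$. The exponent is sharp for this class. With weak central noise, bistable cubic nodes attain it up to logarithmic factors when started at threshold, or from any state if the peripheral noise is strong. The exponent tends to $1/2$ at the critical coupling and to $0$ for large coupling. For large coupling, suitably chosen unbranched segments bring it back close to $1/2$.

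## Introduction

Several kinds of sensory neurons collect their input through a myelinated tree. Each peripheral node receives a noisy copy of the stimulus, and a single spike train leaves the central node. An observer with access to all $N_p$ inputs could resolve stimulus changes of order $N_p^{-1/2}$. How much of this resolution reaches the central node, and which trees transmit it best?

Kromer, Khaledi-Nasab, Schimansky-Geier and Neiman [1] studied these questions for regular trees, following work on stars [2]. For strong coupling they replaced a tree of $N$ nodes by one node with current $(N_p/N)I$ and noise intensity $(N_p/N^2)D$. This node has the signal-to-noise ratio of the ideal observer. It reproduces simulations of small trees, and it predicts that only $N$ and $N_p$ matter. The reduction was later extended to random trees [3]. It takes the coupling to infinity at fixed size, so it leaves open what happens when a tree grows while its links stay the same.

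Related questions have been studied in other models. In excitable cellular automata the dynamic range is largest at criticality [4,5]. In decentralized detection, trees of bounded height can match the error exponent of a star [6], whereas deep regular trees passing binary messages cannot [7]. Those proofs use the fact that each message travels once, towards the root, so that different subtrees are independent. Resistive links carry signals both ways. Every subtree then perturbs every other, and excitable kinetics can amplify the perturbation exponentially in time.

In the present paper we treat fixed coupling, fixed noise and any number of generations, for trees whose branching depends only on the generation. Under an explicit strong coupling condition, we show that detection is limited by one number, the gain $\Gamma$ of a linear resistor network on the same tree. The bound holds for all nodal models satisfying a one-sided Lipschitz and dissipativity condition, and it grows only as a power of the observation time. We then show that bistable cubic nodes attain it up to logarithmic factors, under conditions on the noise and the initial state. Finally we compute $\Gamma$, which shows how coupling and topology should be matched. To our knowledge these are the first bounds of this kind for the nonlinear model of Ref. [1].

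## Model and Methods

### Discrete Cable Model

We label the shells of a tree with $G$ generations by their height $h$. The shell $S_0$ consists of the peripheral nodes, and $S_G=\{o\}$ is the central node. Nodes outside $S_0$ are called interior. Each node of $S_h$, $h\ge1$, has $d_h\in\{1,\dots,d\}$ children, and so has $n_h=d_1\cdots d_h$ peripheral nodes below it. Thus $N_p=n_G$ and $|S_h|=N_p/n_h$. Regular trees have $d_h=d\geq 2$.

The state $X_k=(V_k,u_k)$ of node $k$ consists of a voltage and gating variables. With unit capacitance,

$$
dX_k=\big[F(X_k)+\kappa(\mathcal LV)_k\,e+I\,\mathbf 1_{k\in S_0}\,e\big]dt+\sigma_k\,e\,dW_k,
\qquad (\mathcal LV)_k=\sum_{j\sim k}(V_j-V_k). \tag{1}
$$

Here $e$ is the voltage direction and the $W_k$ are independent Wiener processes. We take $\sigma_k=\sigma=\sqrt{2D}>0$ on $S_0$, $\sigma_o=\sqrt{2D_0}\ge0$, and $\sigma_k=0$ elsewhere. The model of Ref. [1] has $D_0=0$. A positive $D_0$ represents intrinsic noise at the output.

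The kinetics $F$ is locally Lipschitz, and the gating variables range over an invariant set. We assume that for some $a,K,\gamma>0$ and all states $X,X'$,

$$
(X-X')\cdot\big(F(X)-F(X')\big)\le\min\big\{a(V-V')^2,\;K-\gamma(V-V')^2\big\}. \tag{A}
$$

The constant $a$ bounds the negative slope conductance, including feedback through the gating variables. The second bound expresses dissipation at large voltages. Examples are verified in the Supplementary Material. Under (A), Eq. (1) has a unique global solution for every continuous noise path. This remains true if some nodes follow prescribed continuous paths.

### Strong Coupling and the Gain of a Tree

Let $\mathcal A$ be the matrix $-\kappa\mathcal L-a$ restricted to the interior nodes. Our strong coupling condition is

$$
\mathcal A\ge\lambda>0. \tag{B}
$$

It says that the interior of the tree cannot amplify a perturbation when the peripheral voltages are held fixed. It does not require the tree to synchronize.

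Let $g$ solve $\kappa\mathcal Lg+ag=0$ at the interior nodes, with $g=1$ on $S_0$. This is the voltage in a resistor network with a conductance $-a$ from each interior node to ground. Writing $g_h$ for its value on $S_h$, we define

$$
\Gamma=g_G,\qquad \rho_h=g_h/\sqrt{n_h},\qquad R=\mathcal A^{-1}.
$$

We call $\Gamma$ the gain of the tree. Positive constants $c,C,\mu$ may depend on $a,K,\gamma,\kappa,d,\lambda,D,D_0$. They never depend on $G$, the sequence $(d_h)$, the observation time, the stimulus or the initial state. The following facts are proved in the Supplementary Material.

**Lemma 1.** *Assume (B).*

1. *$R$ has nonnegative entries and $R(k,k)\ge c$. Its block between two sets at distance $r$ has operator norm at most $e^{-\mu r}/\lambda$.*
2. *$g_{h-1}\le g_h\le Cg_{h-1}$.*
3. *$\sum_{b\in S_m}R(v,b)\le g_h/(\lambda g_m)$ for $v\in S_h$ and $1\le m\le h$.*
4. *$\rho_h\ge\rho_{h-1}/\sqrt d$, and $\rho_h\le Ce^{-\mu(h-m)}\rho_m$ for $0\le m\le h$.*

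In particular $\rho_G=\Gamma/\sqrt{N_p}$ is exponentially small in $G$, and $G$ is of order $\log N_p$.

### Signal Detection

Two runs start from the same state at time $0$, with stimuli $I$ and $I+\Delta I$. Let $\mathrm{TV}$ be the total variation distance between the two laws of the trace $(V_o(t))_{t\le T}$. For equally likely stimuli, the best test has error probability $(1-\mathrm{TV})/2$.

This distance controls the discriminability used in Refs. [1,8]. If $\Phi,\Phi'$ are the values of any statistic of the trace in the two runs, such as the spike count, then

$$
d':=\frac{2|E\Phi-E\Phi'|}{\sqrt{\operatorname{Var}\Phi}+\sqrt{\operatorname{Var}\Phi'}}\le2\sqrt{\frac{\mathrm{TV}}{1-\mathrm{TV}}}. \tag{2}
$$

To see this known inequality, couple the traces to agree outside an event $\Omega$ of probability $\mathrm{TV}$. Then apply Cauchy–Schwarz to $\operatorname{Cov}(\Phi-\Phi',\mathbf 1_\Omega)=(1-\mathrm{TV})E(\Phi-\Phi')$.

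For a square-integrable functional $\Phi$ of the trajectory up to time $T$, Girsanov's formula gives

$$
\partial_IE\Phi=\sigma^{-1}E\Big[\Phi\sum_{k\in S_0}W_k(T)\Big],\qquad
|\partial_IE\Phi|\le\sigma^{-1}\sqrt{N_pT\operatorname{Var}\Phi}. \tag{3}
$$

The inequality is the Cramér–Rao bound, which expresses the ideal resolution $N_p^{-1/2}$.

## Results

### Scaling of the Smallest Detectable Stimulus

**Theorem 1.** *Assume (A) and (B). Let $T\ge1$, and let the common initial state of the two runs be arbitrary.*

*(a) If $D_0=0$, then $\operatorname{Var}V_o(t)\le CT^2\Gamma^2/N_p$ for $t\le T$. However the two runs are coupled,*

$$
\Big(E\sup_{t\le T}|V_o(t)-V_o'(t)|^2\Big)^{1/2}\le CT^2\,\Gamma\,\big(|\Delta I|+N_p^{-1/2}\big).
$$

*(b) If $D_0>0$, then $\mathrm{TV}\le CT^{3/2}\,\Gamma\,|\Delta I|$.*

When the right-hand side in (a) is small, every full-size spike in one run also appears in the other. A detector could then succeed only by resolving vanishing voltage differences. By (b), any fixed amount of central noise removes that possibility, and Eq. (2) bounds the discriminability of every spike train statistic. By convexity, (b) also covers a random initial state, such as a stationary state prepared before the stimulus changes.

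The next theorem shows that $\Gamma$ is the correct factor. It concerns the FitzHugh–Nagumo voltage equation with frozen recovery,

$$
F(V)=aV-V^3, \tag{4}
$$

which has a rest state $-\sqrt a$, a threshold $0$ and an excited state $\sqrt a$.

**Theorem 2.** *Assume (B) and the kinetics (4). There are constants $C_2,p,D_*$ with the following property. Suppose that either all nodes start at $0$, or $D\ge\max(D_*,D_0)$ and the initial state is arbitrary. Then for $T=C_2G$ and $I\ge G^p/\Gamma$,*

$$
P\big(V_o(T)\le\sqrt a/2\big)\le\frac{16D_0}{a\lambda}+o(1)\qquad(G\to\infty).
$$

*By symmetry, the same bound holds for $P(V_o(T)\ge-\sqrt a/2)$ when $I\le-G^p/\Gamma$.*

For weak central noise, the best resolution in logarithmic time over all kinetics satisfying (A) is therefore $1/\Gamma$, up to powers of $\log N_p$.

To compute $\Gamma$, consider trees that branch at every $\ell$th node. That is, $G$ is a multiple of $\ell$, $d_h=d\geq 2$ if $\ell$ divides $h$, and $d_h=1$ otherwise. For regular trees, $\ell=1$, put $\Psi=d+1-a/\kappa$. For $\ell\ge2$, suppose that $a/\kappa=2-2\cos\omega$ with $0<\ell\omega<\pi$, and put

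$$
\Psi=(d+1)\cos\ell\omega+(d-1)\tan(\omega/2)\sin\ell\omega .
$$

**Theorem 3.** *If $\Psi>2\sqrt d$, then (B) holds uniformly in $G$, and $cN_p^\alpha\le\Gamma\le N_p^\alpha$, where $\alpha\in(0,1/2)$ solves*

$$
d^\alpha+d^{1-\alpha}=\Psi. \tag{5}
$$

The calculation is given in the Supplementary Material. It has three consequences.

*Stronger coupling lowers the exponent.* For regular trees the condition reads $\kappa>\kappa_c=a/(\sqrt d-1)^2$. The exponent decreases with $\kappa$, and

$$
\alpha\sim\frac{a}{\kappa(d-1)\ln d}\qquad(\kappa\to\infty).
$$

The effective node has exponent $1/2$, so the limits of large coupling and large size do not commute. With central noise, resolving $\Delta I=N_p^{-1/2}$ takes a time of at least $cN_p^{(1-2\alpha)/3}$.

*The ideal exponent is approached at the critical coupling.* As $\kappa\downarrow\kappa_c$ we have $\alpha\to1/2$. The gain per generation then reaches $\sqrt d$ and balances the averaging of noise. This is the same balance as at the Kesten–Stigum threshold [9,10].

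*Topology can compensate for strong links.* For large $\kappa/a$, choose

$$
\ell=\Big\lfloor\frac1\omega\arcsin\frac{d-1}{d+1}\Big\rfloor ,
$$

which is about $0.34\sqrt{\kappa/a}$ for binary trees. Then $2\sqrt d<\Psi\le2\sqrt d+O(\omega)$. Equation (5) can be written $\Psi=2\sqrt d\cosh[(\frac12-\alpha)\ln d]$, so $\alpha=\frac12-O((a/\kappa)^{1/4})$.

### Clamped Networks

To prove Theorem 1 we must estimate how much the noise in one subtree influences the output. Changing that noise while keeping the other noises fixed may alter the whole trajectory. We therefore keep the other peripheral *voltages* fixed, and absorb the required currents by a change of measure. This use of Girsanov's theorem is familiar from the ergodic theory of stochastic equations [11].

Let $X$ and $Z$ be two continuous trajectories that agree at a time $s\in[0,T]$. Write $\delta X=X-Z$, with voltage component $\delta V$, and put $y_k=\|\delta V_k\|_{L^2(s,T)}$. The first lemma is an incremental passivity estimate of the type used in Ref. [12].

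**Lemma 2.** *Suppose that $X$ and $Z$ solve Eq. (1) on a set $U$ of noiseless interior nodes. Then*

$$
\sup_{s\le t\le T}|\delta V_k(t)|\le C\Big(y_k+\sum_{j\sim k}y_j\Big),\qquad k\in U. \tag{6}
$$

*Suppose also that $b\notin U$ is an interior node, and that $y$ vanishes at all neighbours of $U$ outside $U\cup\{b\}$. Then*

$$
y_k+\sup_{s\le t\le T}|\delta V_k(t)|\le C\,R(k,b)\,y_b,\qquad k\in U. \tag{7}
$$

*Proof.* By (A),

$$
\tfrac12|\delta X_k(t)|^2\le\int_s^t\big[a\,\delta V_k^2+\kappa\,\delta V_k(\mathcal L\delta V)_k\big].
$$

Cauchy–Schwarz gives (6). At $t=T$ it also gives $0\le y_k[ay_k+\kappa(\mathcal Ly)_k]$. Hence $(-\kappa\mathcal L-a)y\le0$ on $U$, an inequality that is automatic where $y_k=0$.

Every principal submatrix of $\mathcal A$ is positive definite with nonpositive off-diagonal entries, and so has a nonnegative inverse. We may therefore compare $y$ with $y_bR(\cdot,b)/R(b,b)$, which proves the bound on $y_k$. For $k\ne b$, the equation $\mathcal AR=1$ gives $\sum_{j\sim k}R(j,b)\le(d+1)R(k,b)$, where the sum is over interior neighbours. Now (6) gives the rest of (7). ∎

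Let $X$ solve Eq. (1), and let $B$ be a set of noisy nodes. The *clamped copy* $Z$ equals $X$ until time $s$. After time $s$, we set $Z_k=X_k$ at the noisy nodes outside $B$, which we call clamped. At all remaining nodes $Z$ solves Eq. (1) without noise. We write $E_s$ for expectation given the past up to time $s$.

**Lemma 3.** *There is a constant $C_1$ such that, for every node $b$ and $s\le t\le T$,*

$$
E_s\exp\frac{\delta V_b(t)^2+\int_s^t\delta V_b^2}{C_1T}\le2. \tag{8}
$$

*In particular, the variance of $V_b(t)$ given the past at time $s$ is at most $CT$.*

*Proof.* Let $\bar\sigma=\max_k\sigma_k$. Itô's formula, (A) and the inequality $2x\mathcal Lx\le\mathcal L(x^2)$ give

$$
d|\delta X_k|^2\le\big[2K+\bar\sigma^2-2\gamma\,\delta V_k^2+\kappa\mathcal L(\delta V^2)_k\big]dt+2\sigma_k\delta V_k\,dW_k .
$$

This also holds at clamped nodes, where $\delta X_k=0$. The vector $\pi=\gamma(\gamma-\kappa\mathcal L)^{-1}\mathbf 1_b$ is a probability vector with $\pi_b\ge c$. Summing with these weights gives

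$$
\pi_b\,\delta V_b(t)^2+\gamma\int_s^t\delta V_b^2\le(2K+\bar\sigma^2)T+M_t-\gamma\int_s^t\sum_k\pi_k\delta V_k^2,
$$

where $M_t=2\sum_k\pi_k\sigma_k\int_s^t\delta V_k\,dW_k$. The subtracted term is at least $\frac\nu2\langle M\rangle_t$ with $\nu=\gamma/(2\bar\sigma^2)$. Since $\exp(\nu M-\frac{\nu^2}2\langle M\rangle)$ is a supermartingale, Jensen's inequality gives (8).

For the last claim, let $B$ contain all noisy nodes. Then $Z$ is determined by the past at time $s$. ∎

At a clamped node $k$, the copy $Z$ solves Eq. (1) with $W_k$ replaced by

$$
\widetilde W_k=W_k+\int_s^{\cdot}J_k\,dt,\qquad J_k=\kappa(\mathcal L\delta V)_k/\sigma_k .
$$

Norms of $J$ are taken in $L^2(s,T)$, with squares summed over nodes. Suppose that for some node $b$,

$$
\|J\|^2\le\varepsilon\,y_b^2/(C_1T),\qquad\varepsilon\le1/20. \tag{9}
$$

By (8) and Novikov's condition, $\mathcal E=\exp(-\int_s^TJ\cdot dW-\frac12\|J\|^2)$ is the density of a probability $\widetilde P$. Under $\widetilde P$, the clamped noises $\widetilde W_k$ and the noises $W_k$, $k\in B$, are independent Wiener processes. Cauchy–Schwarz and (8) give $E_s\mathcal E^2\le(E_se^{6\|J\|^2})^{1/2}\le2^{3\varepsilon}$. Thus

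$$
E_s(\mathcal E-1)^2\le2^{3\varepsilon}-1\le1/8. \tag{10}
$$

Clamping a large subtree takes little current. Suppose that all peripheral nodes below $b'\in S_m$ are clamped, and let $J_{b'}$ be the vector of their currents. We have $g_m=\kappa d_1\sum_{k\in S_1}R(b',k)$, so symmetry gives $R(b',k)\le g_m/(\kappa n_m)$ for each $k\in S_1$ in the subtree of $b'$. Apply (7) to the interior nodes below $b'$, and sum over its $n_m$ peripheral nodes. This yields

$$
\|J_{b'}\|\le C\rho_m\,y_{b'}. \tag{11}
$$

### Fluctuations and Response of a Node

Fix a small $c_0\in(0,1)$, and let $m$ be the first height with $\rho_m\le c_0/\sqrt T$, if there is one. By Lemma 1,

$$
m\ge1,\qquad \rho_m\ge c_0/\sqrt{dT},\qquad e^{\mu m}\le C\sqrt T. \tag{12}
$$

The following estimate is the core of the proof. It plays the role of the Efron–Stein inequality [13]. It is closed by a contraction between blocks, as in Dobrushin's method [14], in martingale BMO norms [15].

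**Proposition 4.** *Let $c_0$ be small enough, and then $c_1$ small enough. Consider either of two cases:*

*(a) $D_0=0$ and $\Phi=V_v(t)$, where $t\le T$, $v\in S_h$ and $h>m$.*

*(b) $D_0>0$, $\rho_G\le c_1/T$, and $\Phi\in[0,1]$ is a function of the central trace. Here we put $v=o$ and $h=G$.*

*Then $|\partial_IE\Phi|\le CT^{3/2}g_h$. In case (a), moreover,*

$$
\operatorname{Var}\Phi\le CT\sum_{b\in S_m}R(v,b)^2\le CT^2e^{-2\mu h}. \tag{13}
$$

*Proof.* In case (b), $\rho_{G-2}\le d\rho_G$ shows that $m$ exists and $m\le G-2$. By symmetry and Lemma 1,

$$
\sum_{b\in S_m}R(o,b)^2\le\Big(\frac{\rho_G}{\lambda\rho_m}\Big)^2. \tag{14}
$$

*Influence of a block.* The peripheral nodes below $b\in S_m$ form block $b$. In case (b), the central node forms one more block, labelled $o$. By martingale representation,

$$
\Phi=E\Phi+\sum_i\int_0^TH_i\cdot dW_i ,
$$

where $i$ runs over blocks and $W_i$ is the vector of noises in block $i$. Define

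$$
Q_i(s)=\int_s^T|H_i|^2dt,\qquad \beta_i^2=\sup_{s\le T}\operatorname{ess\,sup}E_sQ_i(s).
$$

These numbers are finite by Lemma 3 in case (a), and at most $1$ in case (b). The identity $Q_i(s)^r=r\int_s^T|H_i(t)|^2Q_i(t)^{r-1}dt$ and induction give

$$
E_sQ_i(s)^r\le r!\,\beta_i^{2r}. \tag{15}
$$

*Switching off one block.* Fix $s$ and $b\in S_m$, and take the clamped copy with $B$ equal to block $b$. Apply (7) to the noiseless interior nodes outside the subtree of $b$, and then apply (11). We obtain

$$
\|J_{b'}\|\le C\rho_mR(b',b)\,y_b\quad(b'\in S_m,\ b'\ne b),\qquad \|J_o\|\le CR(o,b)\,y_b . \tag{16}
$$

The second bound is needed only in case (b), and uses $\sum_{k\sim o}R(k,b)\le dR(o,b)$. By (12), (14) and $\|R\|\le1/\lambda$,

$$
\|J\|^2\le C\big(c_0^2+c_1^2/c_0^2\big)\,y_b^2/T ,
$$

with $C$ independent of $c_0$ and $c_1$. So we can arrange that (9) holds.

Let $\Phi^Z$ be the statistic evaluated on $Z$. In case (b), $\Phi^Z=\Phi$, because the central node is clamped. In case (a) we use (7). In both cases,

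$$
|\Phi-\Phi^Z|\le CR(v,b)\,y_b. \tag{17}
$$

*An orthogonality relation.* Put $M_b=\int_s^TH_b\cdot dW_b$. The representation of $\Phi$ can be rearranged as

$$
M_b=\Big[\Phi^Z-E_s\Phi-\sum_{i\ne b}\int_s^TH_i\cdot d\widetilde W_i\Big]
+\Big[\Phi-\Phi^Z+\sum_{i\ne b}\int_s^TH_i\cdot J_i\,dt\Big].
$$

By (8), (10), (15) and (17), all these terms are conditionally square-integrable under $\widetilde P$.

The copy $Z$ is a function of the past at time $s$ and of the increments of $\widetilde W_i$, $i\ne b$. Under $\widetilde P$, therefore, $\Phi^Z-\widetilde E_s\Phi^Z$ is a stochastic integral against those noises alone. It follows that the first bracket is orthogonal to $M_b$ under $\widetilde E_s$. The $L^2(\widetilde E_s)$ norm of $M_b$, which equals $(\widetilde E_sQ_b(s))^{1/2}$, is thus at most that of the second bracket.

For any variable $Y$, (10) gives $(\widetilde E_sY^2)^{1/2}\le C(E_sY^4)^{1/4}$. Also $|\int_s^T H_i\cdot J_i\,dt|\le Q_i(s)^{1/2}\|J_i\|$. By (8) and (15), the $L^8(E_s)$ norms of $y_b$ and $Q_i(s)^{1/2}$ are at most $C\sqrt T$ and $C\beta_i$. Using (16), (17) and $\beta_o\le1$, we find

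$$
\big(\widetilde E_sQ_b(s)\big)^{1/2}\le C\sqrt T\Big[R(v,b)+\rho_m\sum_{b'\in S_m}R(b,b')\beta_{b'}\Big].
$$

*Closing the estimate.* By (10) and (15),

$$
|E_sQ_b(s)-\widetilde E_sQ_b(s)|\le\sqrt{1/8}\,\sqrt2\,\beta_b^2=\beta_b^2/2 .
$$

Taking the supremum over $s$ and the past, and absorbing this term, gives

$$
\beta_b\le C\sqrt T\,R(v,b)+Cc_0\sum_{b'\in S_m}R(b,b')\beta_{b'},
$$

where $C$ is independent of $c_0$. The restriction of $R$ to $S_m$ is symmetric and has row sums at most $1/\lambda$. Its norms on $\ell^1$ and $\ell^2$ are therefore at most $1/\lambda$. For small $c_0$ we conclude that

$$
\|\beta\|_{\ell^r(S_m)}\le C\sqrt T\,\|R(v,\cdot)\|_{\ell^r(S_m)},\qquad r=1,2. \tag{18}
$$

In case (a), $\operatorname{Var}\Phi\le\sum_b\beta_b^2$. So (13) follows from (18), Lemma 1 and (12). In both cases, (3) and the Itô isometry give

$$
|\partial_IE\Phi|\le\sigma^{-1}\sqrt{Tn_m}\sum_{b\in S_m}\beta_b\le CT\sqrt{n_m}\,\frac{g_h}{g_m}=\frac{CTg_h}{\rho_m}\le CT^{3/2}g_h . \tag{19}
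$$

This completes the proof. ∎

**Proof of Theorem 1.** For (b), let $\Phi$ be the indicator of any set of traces. If $\rho_G\le c_1/T$, Proposition 4 gives $|\partial_IE\Phi|\le CT^{3/2}\Gamma$. Otherwise (3) gives the same bound, because $\sqrt{N_p}=\Gamma/\rho_G$. Now integrate over $I$.

For (a), let $k$ be $o$ or one of its children. We claim that $\operatorname{Var}V_k(t)\le CT^2\rho_G^2$. If $\rho_G>c_0/(d\sqrt T)$, this follows from Lemma 3. Otherwise $m\le G-2$, and it follows from (12)–(14) and $R(k,b)\le dR(o,b)$.

Equation (3) now gives $|\partial_IEV_k(t)|\le CT^{3/2}\Gamma$. Hence, in any coupling,

$$
E\big(V_k(t)-V_k'(t)\big)^2\le CT^3\Gamma^2\big(|\Delta I|^2+1/N_p\big).
$$

Integrate over $t$ and apply (6) at the central node. ∎

The upper bound survives irregular branching. The next statement applies, for example, to every realization of a Galton–Watson tree with offspring numbers in the stated range.

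**Corollary 5.** *Assume (A) and $D_0>0$. Let all peripheral nodes lie in generation $G$, and let each interior node have between $d\ge2$ and $\bar d$ children. If $\kappa>a/(\sqrt d-1)^2$, then $\mathrm{TV}\le CT^{p}N_p^\alpha|\Delta I|$ for $T\geq1$. Here $\alpha$ is the exponent of the regular tree with branching $d$, and $C,p$ may also depend on $\bar d$.*

*Proof.* For a function that increases with height, extra children only increase $-\mathcal L$. The test function $d^{h/2}$ therefore gives (B), as in Theorem 3. With $\Lambda=d^\alpha$, the function $\psi_h=\min\{\Lambda^{h-m},(d/\Lambda)^{h-m}\}$ likewise satisfies $\mathcal A\psi\ge\kappa(d/\Lambda-\Lambda)\mathbf 1_{S_m}$. So $R$ has bounded row sums on $S_m$, and $\sum_{b\in S_m}R(o,b)\le C\Lambda^G\le CN_p^\alpha$.

Part 1 of Lemma 1, and Lemmas 2 and 3, use no symmetry. They give (11) with $e^{-\mu m}$ in place of $\rho_m$. Let $m$ be the first integer with $e^{-\mu m}\le c_0/\sqrt T$.

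If $G\ge2m$, then $R(o,b)\le Ce^{-\mu m}$ on $S_m$, so (9) holds and the proof of (18) is unchanged. The first inequality of (19) holds with $\bar d^{\,m}$ in place of $n_m$, and $\bar d^{\,m}$ is bounded by a constant times a power of $T$. If $G<2m$, then $N_p$ itself has such a bound, and (3) suffices. ∎

### Signal Detection by Bistable Nodes

We now prove Theorem 2. By Proposition 4, only the outermost $O(\log G)$ shells fluctuate appreciably, and crossing them costs a power of $G$. The shells above them amplify the mean voltage almost linearly.

We choose a large integer $C_2$, then $p_1$, then $p_2$, and put

$$
T=C_2G,\qquad h_1=\lceil p_1\log G\rceil,\qquad h_2=G-\lceil p_2\log G\rceil,\qquad I_*=G^{-4}/g_{h_2}.
$$

Throughout, $G$ is large. By Lemma 1, $I_*\le G^p/\Gamma$ for some $p$. The kinetics is scalar, so Eq. (1) preserves order and the voltages increase with $I$. It therefore suffices to treat $I=I_*$.

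For $|I|\le1$, Itô's formula gives

$$
\frac d{dt}EV_k^2\le\kappa\big(\mathcal L\,EV^2\big)_k-EV_k^4+C_a+\sigma_k^2, \tag{20}
$$

where $C_a$ depends only on $a$. Steps 1–3 concern the initial state $V=0$. For this state, (20) and the maximum principle give $EV_k^2\le C$ at all times.

**Step 1: amplification of the mean.** Let $D_0=0$, and let $\bar V_h(t)$ be the mean voltage on $S_h$. By symmetry it vanishes when $I=0$. If $p_1$ is large, Proposition 4 then gives

$$
EV_k(t)^2\le CT^2e^{-2\mu h}+CT^3g_h^2I_*^2\le CG^{-2}\qquad(k\in S_h,\ h_1<h\le h_2,\ t\le T).
$$

Let $V^\pm$ be the solutions with stimuli $\pm I_*$ and the same noise. Then $V^-$ has the law of $-V^+$. The half-difference $\eta=(V^+-V^-)/2$ has mean $\bar V$ and solves

$$
\dot\eta=\kappa\mathcal L\eta+(a-w)\eta+I_*\mathbf 1_{S_0},\qquad w=(V^+)^2+V^+V^-+(V^-)^2 .
$$

On $S_h$ we have $Ew\le\epsilon_h$, where $\epsilon_h=CG^{-2}$ for $h_1<h\le h_2$ and $\epsilon_h=C$ otherwise. The Feynman–Kac formula writes $\eta$ as a positive combination of exponentials of $\int(a-w)$ along random walk paths. Jensen's inequality, applied to the average over the noise, gives $\bar V\ge\zeta\ge0$, where

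$$
\dot\zeta=\kappa\mathcal L\zeta+(a-\epsilon)\zeta+I_*\mathbf 1_{S_0},\qquad\zeta(0)=0 .
$$

We have $\dot\zeta_0\ge I_*-C\zeta_0$ and $\dot\zeta_h\ge\kappa\zeta_{h-1}-C\zeta_h$. By induction, $\zeta_{h_1}(t)\ge c^{h_1+1}I_*$ for $t\ge h_1+1$.

Let $z$ solve $\dot z=\kappa\mathcal Lz+az$ on the shells $h_1<h\le h_2$, starting from zero at time $h_1+1$, with $z_{h_1}=1$ and $z_{h_2+1}=0$. By comparison,

$$
\zeta\ge c^{h_1+1}I_*\,e^{-CT/G^2}z
$$

on these shells. By (B), $z$ converges in $\ell^2$ at rate $\lambda$ to a stationary profile $z^*$. Since $0\le z^*\le g$, we have $\|z^*\|_2\le C^G$. For large $C_2$, the distance from $z^*$ is therefore $o(1)$ throughout $[T/2,T]$.

The profiles $z^*$ and $g$ solve the same recursion in $h$. Their Wronskian $z_h^*g_{h+1}-z_{h+1}^*g_h$ is thus proportional to $n_h$ for $h_1\le h\le h_2$. Summing the increments of $z^*/g$ gives

$$
\frac{z^*_{h_2}}{g_{h_2}}=\frac1{g_{h_1}}\,\frac{r_{h_2}}{\sum_{h=h_1}^{h_2}r_h},\qquad r_h=\frac{n_h}{g_hg_{h+1}} .
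$$

By Lemma 1, $r_h$ is comparable to $\rho_h^{-2}$, so the sum is at most $Cr_{h_2}$. Hence $z^*_{h_2}\ge cg_{h_2}/g_{h_1}\ge c$. Since $g_{h_1}\le C^{h_1}$, we obtain

$$
\bar V_{h_2}(t)\ge G^{-q}\qquad(T/2\le t\le T), \tag{21}
$$

with an exponent $q$ that does not depend on $p_2$.

**Step 2: from the mean to individual nodes.** Still with $D_0=0$, apply (6) to two independent copies of the tree. By (13), for $k\in S_{h_2}$,

$$
E\sup_{t\le T}|V_k-\bar V_{h_2}|^2\le CT^3e^{-2\mu h_2}.
$$

This is exponentially small in $G$, while $|S_{h_2}|$ is at most a power of $G$. By (21), with probability $1-o(1)$ all voltages on $S_{h_2}$ exceed $G^{-q}/2$ during $[T/2,T]$.

If $D_0>0$, take the clamped copy with $s=0$ and $B=\{o\}$. By (11), condition (9) holds with $\varepsilon=CT\rho_G^2=o(1)$. Under $\widetilde P$ this copy has the law of the model with $D_0=0$. By (10), the event just described has probability $1-o(1)$ for $Z$ under $P$ as well.

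By (7), $|\delta V_k|\le Ce^{-\mu(G-h_2)}y_o$ on $S_{h_2}$. By (8), $y_o\le G$ with probability $1-o(1)$. Take $\mu p_2>q+1$. Then, for every fixed $D_0\ge0$, with probability $1-o(1)$,

$$
V_k(t)\ge\theta:=G^{-q}/4\qquad(k\in S_{h_2},\ T/2\le t\le T). \tag{22}
$$

**Step 3: the last shells.** Consider the nodes above $S_{h_2}$, with the voltages on $S_{h_2}$ held at $\theta$. The constants $\theta$ and $\sqrt a$ are a subsolution and a supersolution of the noiseless equation. So there is a stationary profile $v^*$ between them, constant on shells. With the convention $v^*_{G+1}=v^*_G$, it satisfies

$$
\kappa d_h(v_h^*-v_{h-1}^*)=\kappa(v_{h+1}^*-v_h^*)+F(v_h^*).
$$

Downward induction gives $v_h^*-v_{h-1}^*\ge F(v_h^*)/(\kappa d)\ge0$.

Suppose that $v_G^*\le\frac34\sqrt a$. Then $F(v_h^*)\ge\frac7{16}av_h^*$ on all these shells, so $v_G^*\ge\theta(1+c)^{G-h_2}$. This is impossible for large $p_2$. Hence $v_G^*>\frac34\sqrt a$.

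Let $\underline V$ solve the noisy equation above $S_{h_2}$ with boundary value $\theta$, starting from $V(T/2)$ and driven by $W_o$. On the event (22) we have $V\ge\underline V$. By (A) and (B),

$$
\frac d{dt}E\|\underline V-v^*\|_2^2\le-2\lambda E\|\underline V-v^*\|_2^2+2D_0 .
$$

The initial value is at most a power of $G$, so $E(\underline V_o(T)-v_G^*)^2\le D_0/\lambda+o(1)$. Chebyshev's inequality proves the theorem for the initial state $V=0$. The same bound holds if the level $\sqrt a/2$ is shifted by $o(1)$.

**Step 4: other initial states.** Lemma 6 of the Supplementary Material applies when $D\ge\max(D_*,D_0)$. It shows that two solutions with the same noise differ at time $T$ by at most $C^Ge^{-cT}$ in mean, whatever their initial states. This is $o(1)$ for large $C_2$, which completes the proof of Theorem 2. ∎

## Conclusion

We have bounded signal detection in trees of nonlinear elements whose links stay fixed as the tree grows. Under conditions (A) and (B), and with some noise at the output, the resolution is limited by the gain $\Gamma$ of a linear resistor network, up to a power of the observation time. Bistable cubic nodes show that this limit cannot be improved for the class as a whole.

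For regular trees above the critical coupling, the square-root law of the effective node is replaced by the exponent (5). Very strong links make a deep regular tree a poor detector on short time scales, since each generation then adds almost no gain. The ideal exponent is approached when the tree is close to violating (B). This can be arranged through the coupling or, for strong links, through the number of nodes between branch points.

The results have three limitations. First, we prove attainment only for the kinetics (4). A particular Hodgkin–Huxley node may have a smaller exponent. Second, we do not treat trees that violate (B), or stimuli that have been present for unlimited time. Third, the bounds describe growth with size and their constants are not optimized. They are compatible with the accuracy of the effective node for the small trees simulated in Refs. [1,3], and we have not checked (B) for physiological parameters.

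## Supplementary Material

### Nodal Models

For the kinetics (4), the left-hand side of (A) is at most $a\,\delta V^2-\delta V^4/4$, which gives both bounds. The FitzHugh–Nagumo model is $\dot V=aV-V^3-u$, $\dot u=\epsilon(V-bu+u_0)$, with $\epsilon>0$ and $b\ge0$. In the variables $(V,u/\sqrt\epsilon)$ the cross terms cancel, so (A) holds with the same $a$.

The Hodgkin–Huxley and Frankenhaeuser–Huxley nodes of Ref. [1], saturated at extreme voltages, have the form

$$
\dot V=-g_L(V-V_L)-I_{\rm act}(\hat V,u),\qquad
\dot u_i=\alpha_i(\hat V)(1-u_i)-\beta_i(\hat V)u_i .
$$

Here $g_L>0$, $u_i\in[0,1]$, and $\hat V$ is $V$ clipped to any fixed bounded interval. The active current and the rates are then bounded and Lipschitz, and $\alpha_i+\beta_i\ge c$. The left-hand side of (A) is at most

$$
C\delta V^2+C|\delta V||\delta u|-c|\delta u|^2\le a\,\delta V^2
$$

for a suitable $a$. It is also at most $-g_L\delta V^2+C|\delta V|$, which gives the second bound.

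### The Resistor Network

**Proof of Lemma 1.** Let $\Theta=2\kappa(d+1)$. The matrix $1-\mathcal A/\Theta$ has nonnegative entries, connects only equal or adjacent nodes, and has norm at most $1-\lambda/\Theta=:e^{-\mu}$. The Neumann series $R=\Theta^{-1}\sum_{r\ge0}(1-\mathcal A/\Theta)^r$ gives part 1.

We have $g=\kappa d_1R\mathbf 1_{S_1}\ge0$ on the interior. With the convention $g_{G+1}=g_G$,

$$
d_h(g_h-g_{h-1})=g_{h+1}-g_h+(a/\kappa)g_h,\qquad1\le h\le G .
$$

Downward induction shows that $g$ increases with $h$. The same equation gives $g_{h+1}\le(d+1)g_h$ for $h\ge1$.

The function $\phi=R\mathbf 1_{S_m}$ is constant on shells, and $c\le\phi_m\le1/\lambda$ by part 1. For $m=1$ this gives $g_1\le\kappa d/\lambda$, which completes part 2. Above height $m$, $\phi$ and $g$ satisfy the same recursion and the same condition at the centre. So $\phi_h=\phi_mg_h/g_m$ for $h\ge m$, which proves part 3.

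Finally, part 1 gives $\phi_h|S_h|^{1/2}\le\lambda^{-1}e^{-\mu(h-m)}|S_m|^{1/2}$. This is the upper bound of part 4 for $m\ge1$. The case $m=0$ and the lower bound follow from part 2. ∎

**Proof of Theorem 3.** Take a solution of $\kappa\mathcal Lx+ax=0$ that is constant on shells, and let $x_i$ be its value at height $i\ell$. For $\ell\ge2$ and $0\le j\le\ell$, its value at height $i\ell+j$ is

$$
\frac{x_i\sin(\ell-j)\omega+x_{i+1}\sin j\omega}{\sin\ell\omega}. \tag{23}
$$

Substitution into the equation at a branch point gives

$$
x_{i+1}+d\,x_{i-1}=\Psi x_i ,
$$

which also holds for $\ell=1$. Since $2\sqrt d<\Psi<d+1$, the characteristic roots are $\Lambda=d^\alpha\in(1,\sqrt d)$ and $d/\Lambda$.

By the Perron–Frobenius theorem, (B) holds with $\lambda=a'-a$ if a positive function $\phi$ satisfies $-\kappa\mathcal L\phi\ge a'\phi$ on the interior. For $\ell=1$, take $\phi_h=d^{h/2}$ and $a'=\kappa(\sqrt d-1)^2$.

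For $\ell\ge2$, choose $\omega'$ slightly larger than $\omega$, so that $\ell\omega'<\pi$ and $\Psi(\omega')\ge2\sqrt d$. Put $a'=\kappa(2-2\cos\omega')$, and interpolate the values $x_i=d^{i/2}$ by (23) with $\omega'$. The required inequality is an equality along the segments. At branch points it follows from $\Psi(\omega')\ge2\sqrt d$. At the centre, the missing parent only helps, because the continuation satisfies $\phi_{G+1}\ge\phi_G$. Here we used $\sin\ell\omega'\le\sin(\ell-1)\omega'+\sin\omega'$.

Now take $x=g$ and $G=M\ell$. The condition $g_{G+1}=g_G$ reads $x_{M+1}=\tau x_M$. Here $\tau=1$ for $\ell=1$, and $\tau=[\sin\ell\omega-\sin(\ell-1)\omega]/\sin\omega\le1$ otherwise. Solving backwards gives

$$
x_{M-i}=\Gamma\big[A\Lambda^{-i}-(A-1)(\Lambda/d)^i\big],\qquad
A=\frac{d/\Lambda-\tau}{d/\Lambda-\Lambda}\ge1 .
$$

Since $x_0=1$ and $\Lambda^M=N_p^\alpha$, we obtain $N_p^\alpha/A\le\Gamma\le N_p^\alpha$. ∎

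### Loss of Memory under Strong Peripheral Noise

**Lemma 6.** *Assume (B), the kinetics (4) and $|I|\le1$. There is $D_*$ such that, if $D\ge\max(D_*,D_0)$, any two solutions with the same noise satisfy $E|V_k(t)-V_k'(t)|\le C^Ge^{-ct}$ for all nodes $k$ and integers $t\ge1$.*

*Proof.* Take $D\ge1$ and $0<\delta<1$. Constants $C_\delta$ in this proof do not depend on $D$. By (20) and the maximum principle, every initial state gives

$$
EV_k(t)^2\le1/t+\sqrt{C_a+2D}. \tag{24}
$$

Let $\mathcal T\subset[\delta/2,1]$ be an interval of length $\delta/2$, and let $k$ be peripheral. Integrating (20) gives $E\int_{\mathcal T}V_k^4\le C_\delta D$. So the absolute drift of $V_k$ has expected integral at most $C_\delta D^{3/4}$ over $\mathcal T$.

Apply Itô's formula to the even function that vanishes at $0$ and has second derivative $\mathbf 1_{[-r,r]}$. Its first derivative is bounded by $r$, so

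$$
D\,E\int_{\mathcal T}\mathbf 1_{|V_k|\le r}\,dt\le C_\delta\,r\,D^{3/4}.
$$

Taking $r=D^{1/8}$ shows that

$$
E\exp\Big(-\tfrac34\int_{\mathcal T}V_k^2\,dt\Big)\le\chi(D,\delta), \tag{25}
$$

where $\chi(D,\delta)\to0$ as $D\to\infty$. This is uniform in the initial state, the tree, $k$ and $\mathcal T$.

The difference $\eta=V-V'$ solves $\dot\eta=\kappa\mathcal L\eta+(a-w)\eta$, with $w=V^2+VV'+V'^2\ge\frac34V^2$. Write its propagator over $[t,t+1]$ by the Feynman–Kac formula, using the random walk with generator $\kappa\mathcal L$. Average over the noise given the past at time $t$, and split the walk paths into three classes.

- Paths that avoid the periphery contribute at most the matrix $e^{-\mathcal A}$, extended by zero. Its norm is at most $e^{-\lambda}$.
- Paths with a holding interval shorter than $\delta$, counting the first and last, contribute at most $e^a$ times their transition kernel. This kernel is symmetric by time reversal. Its row sums tend to zero with $\delta$, uniformly, because the jump rates are bounded.
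- Every other path stays at a peripheral node for a time of at least $\delta$. By (25) and the Markov property, these paths contribute at most $\chi(D,\delta)\,e^ae^{\kappa\mathcal L}$.

Thus $E|\eta(t+1)|\le\Pi\,E|\eta(t)|$ entrywise, where $\Pi$ is the sum of these three deterministic matrices. Choose $\delta$ small and then $D_*$ large, so that $\|\Pi\|\le e^{-\lambda/2}$ on $\ell^2$. By (24), the vector $E|\eta(1)|$ has norm at most $C^G$. Iteration proves the lemma. ∎

## References

1. Kromer, J., Khaledi-Nasab, A., Schimansky-Geier, L. & Neiman, A. B. Emergent stochastic oscillations and signal detection in tree networks of excitable elements. arXiv:1701.01693 (2017).
2. Kromer, J. A., Schimansky-Geier, L. & Neiman, A. B. Emergence and coherence of oscillations in star networks of stochastic excitable elements. *Physical Review E* **93**, 042406 (2016).
3. Khaledi-Nasab, A., Kromer, J. A., Schimansky-Geier, L. & Neiman, A. B. Variability of collective dynamics in random tree networks of strongly-coupled stochastic excitable elements. arXiv:1808.02750 (2018).
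4. Kinouchi, O. & Copelli, M. Optimal dynamical range of excitable networks at criticality. *Nature Physics* **2**, 348–351 (2006).
5. Gollo, L. L., Kinouchi, O. & Copelli, M. Single-neuron criticality optimizes analog dendritic computation. *Scientific Reports* **3**, 3222 (2013).
6. Tay, W. P., Tsitsiklis, J. & Win, M. Data fusion trees for detection: does architecture matter? arXiv:0803.2337 (2008).
7. Kanoria, Y. & Montanari, A. Subexponential convergence for information aggregation on regular trees. arXiv:1104.2939 (2011).
8. Stemmler, M. A single spike suffices: the simplest form of stochastic resonance in model neurons. *Network: Computation in Neural Systems* **7**, 687–716 (1996).
9. Kesten, H. & Stigum, B. P. Additional limit theorems for indecomposable multidimensional Galton–Watson processes. *Annals of Mathematical Statistics* **37**, 1463–1481 (1966).
10. Evans, W., Kenyon, C., Peres, Y. & Schulman, L. J. Broadcasting on trees and the Ising model. *Annals of Applied Probability* **10**, 410–433 (2000).
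11. E, W., Mattingly, J. C. & Sinai, Ya. Gibbsian dynamics and ergodicity for the stochastically forced Navier–Stokes equation. *Communications in Mathematical Physics* **224**, 83–106 (2001).
12. Scardovi, L., Arcak, M. & Sontag, E. D. Synchronization of interconnected systems with applications to biochemical networks: an input-output approach. *IEEE Transactions on Automatic Control* **55**, 1367–1379 (2010).
13. Efron, B. & Stein, C. The jackknife estimate of variance. *Annals of Statistics* **9**, 586–596 (1981).
14. Dobrushin, R. L. Prescribing a system of random variables by conditional distributions. *Theory of Probability and its Applications* **15**, 458–486 (1970).
15. Kazamaki, N. *Continuous Exponential Martingales and BMO*. Lecture Notes in Mathematics 1579 (Springer, 1994).
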